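# Comparison-Based Lower Bounds for Multiobjective Optimization by Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Teytaud (GECCO 2011) gave lower bounds for comparison-based optimization of $d\le N$ sphere functions on $[0,1]^N$. With at most $K$ outcomes per iteration, a small precision $\varepsilon$ costs at least of order $Nd\log_K(1/\varepsilon)$ iterations for the whole Pareto set, and $(N+1-d)\log_K(1/\varepsilon)$ for one of its points. We give a short, self-contained proof of both bounds, for randomized algorithms and with explicit constants. The instances are chosen so that rounding identifies the instance from any correct output. For the whole Pareto set, a one-line identity replaces the estimation of Hausdorff packing numbers. We also prove a matching upper bound for the whole set, for small $\varepsilon$. The pointwise algorithm of that paper turns out to be incorrect. We recover its rate up to an instance-dependent additive constant, assuming affinely independent centres, comparisons on each objective, and evaluations outside the cube.

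## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Global Optimization

## General Terms

Theory

## 1. INTRODUCTION

A comparison-based algorithm receives a bounded amount of information per iteration, and this limits its speed. Teytaud and Gelly [10] turned this observation into lower bounds for continuous optimization, which were refined in [4]. A discrete counterpart appears in [3].

Teytaud [9] applied the method to several sphere functions, a model taken from [2]. His main result, Table 1 of [9], consists of the two lower bounds in the abstract, for four types of evolution strategies. Besides the theorem of [10], the derivation uses three ingredients:

- a Hausdorff packing estimate for polytopes, justified in one sentence;
- a covering estimate for affine subspaces;
- a version of the theorem of [10] for covering numbers, stated without proof.

Completing the first ingredient requires showing that nearby polytopes have nearby vertices. The closest result we know is Nguyen's [6, Lemma 1], which proves this under an angle condition at the vertices. The third ingredient is false in general for randomized algorithms (Section 3). We know of no other proof of the table.

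The present proof uses none of the three. The counting step is the classical one, and the parallel slices in the pointwise case follow the idea of [9, Lemma 2]. The main simplification is Eq. 2 below, which writes each coordinate of each centre as a difference of two suprema over the Pareto set. It needs no angle estimate and no matching of vertices, and its constant is independent of $N$ and $d$. Two familiar ideas lie behind it: the stability of support functions in the Hausdorff metric [8], and perturbation of the standard simplex, used for statistical lower bounds in, e.g., [7].

Section 2 fixes the model and Section 3 proves the counting lemma. Section 4 proves the main result, using no outside theorem. Section 5, which the main result does not need, treats upper bounds. Section 6 concludes.

## 2. COMPARISON-BASED ALGORITHMS

An algorithm first draws a seed $\omega$, whose law does not depend on the fitness function $f$. At each iteration it asks a question about $f$, receives the answer, and makes a *proposal*. Questions and proposals are measurable functions of $\omega$ and of the answers received so far. The *branching factor* is at most $K$ if every question has at most $K$ possible answers.

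The evolution strategies of [9] are special cases. They generate $\lambda$ offspring and ask which $\mu$ points are selected. The selection is made among the offspring in a $(\mu,\lambda)$-ES, and among the offspring and the previously selected points in a $(\mu+\lambda)$-ES. The answer is a subset for selection-based (SB) strategies, and an ordered list for full-ranking (FR) strategies. Whatever the selection rule, we can therefore take

$$
K=\binom{\lambda}{\mu},\quad \binom{\lambda+\mu}{\mu},\quad \frac{\lambda!}{(\lambda-\mu)!},\quad \frac{(\lambda+\mu)!}{\lambda!} \tag{1}
$$

for SB-$(\mu,\lambda)$, SB-$(\mu+\lambda)$, FR-$(\mu,\lambda)$ and FR-$(\mu+\lambda)$ respectively. Early iterations with an incomplete population have no more answers than this.

Throughout, $\varepsilon>0$ and $0<\delta<1$.

## 3. LOWER BOUNDS BY COUNTING

The following argument is that of [10]. Averaging over the seed goes back to Yao [11].

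**Lemma 1.** *Let $G$ be a finite set of fitness functions such that no proposal is correct for two of them. If, for each $f\in G$, the $n$-th proposal is correct with probability at least $1-\delta$, then $K^n\ge(1-\delta)|G|$.*

**Proof:** Fix $\omega$. There are at most $K^n$ sequences of $n$ answers, hence at most $K^n$ possible $n$-th proposals. So the algorithm is correct for at most $K^n$ members of $G$. On average over $\omega$, it is correct for at least $(1-\delta)|G|$ of them. □

Taking functions whose optima are pairwise at least $2\varepsilon$ apart, in any metric, gives Theorem 1 of [9].

**Remark:** One cannot in general replace $|G|$ by a covering number, that is, by the least number of proposals needed to serve every instance. Let the targets be all $k$-element subsets of $2k$ well-separated points, and ask for one point of the target. The covering number is $k+1$, yet a uniform guess succeeds with probability $1/2$ without any question.

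## 4. RESULTS FOR SEVERAL SPHERE FUNCTIONS

Section 4.1 proves the bounds for an arbitrary branching factor. Sections 4.2 and 4.3 substitute particular values of $K$.

Let $1\le d\le N$ and $D=[0,1]^N$, and let $e_1,\dots,e_N$ be the standard basis. An instance $f$ has objectives $f_i(x)=\|x-c_i\|^2$ for $i\le d$. We write $c_{ij}$ for the $j$-th coordinate of the centre $c_i$.

It is well known (see e.g. [1]) that the Pareto set in $\mathbb R^N$ is the convex hull $P$ of the centres. Indeed, a point outside $P$ is dominated by its projection on $P$. A convex combination $\sum w_ic_i$ is the unique minimizer of $\sum w_if_i$, so it is not dominated.

As in [9], the target is $P\cap D$, and there are two problems.

**Pointwise problem.** The centres are affinely independent and may lie outside $D$. The target is nonempty and equals the intersection of $D$ with their affine hull. A proposal is a point, and it is correct if its Euclidean distance to the target is less than $\varepsilon$. (A lower bound for this class also holds for any larger class.)

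**Hausdorff problem.** The centres lie in $D$. A proposal is an arbitrary nonempty set, and it is correct if its Hausdorff distance to $P$ is less than $\varepsilon$.

### 4.1 Recovering the instance by rounding

**Theorem 2 (main result).** *Suppose that an algorithm has branching factor at most $K$ and that, on every instance, its $n$-th proposal is correct with probability at least $1-\delta$. Then*

$$
\begin{aligned}
K^n&\ge(1-\delta)\,(2\varepsilon)^{-(N+1-d)} &&\text{for the pointwise problem,}\\
K^n&\ge(1-\delta)\,(40\varepsilon)^{-Nd} &&\text{for the Hausdorff problem.}
\end{aligned}
$$

**Proof:** In each case we give a family in which a correct proposal determines the instance, and apply Lemma 1. To count the family, note that $[0,s]$ contains more than $s/h$ multiples of $h$.

*Pointwise problem.* Take any $t\in D$ whose first $d-1$ coordinates are zero and whose other coordinates are multiples of $2\varepsilon$. There are at least $(2\varepsilon)^{-(N+1-d)}$ choices. Use the centres

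$$t,\quad t+d\,e_1,\quad\dots,\quad t+d\,e_{d-1}.$$

Their convex hull and their affine hull both meet $D$ in the slice $\{x\in D: x_j=t_j\text{ for all }j\ge d\}$. A correct proposal $x$ thus has $|x_j-t_j|<\varepsilon$ for $j\ge d$. Rounding to the nearest multiple of $2\varepsilon$ recovers $t$.

*Hausdorff problem.* Let every $c_{ij}$ be a multiple of $10\varepsilon$ in $[0,\frac14]$, plus $\frac34$ if $j=i$. There are at least $(40\varepsilon)^{-Nd}$ choices.

The linear form $2x_i+x_j$ is at least $\frac32$ at $c_i$, and at most $2\cdot\frac14+1=\frac32$ at every other centre. So $c_i$ maximizes it on $P$. Clearly $c_i$ also maximizes $2x_i$. Hence, for all $i\le d$ and $j\le N$,

$$
c_{ij}=\sup_{x\in P}\,(2x_i+x_j)\;-\;\sup_{x\in P}\,2x_i. \tag{2}
$$

The two forms are $3$-Lipschitz and $2$-Lipschitz. Replacing $P$ by a correct proposal therefore changes the right-hand side by less than $3\varepsilon+2\varepsilon=5\varepsilon$. The allowed values of $c_{ij}$ are $10\varepsilon$ apart, so rounding recovers every $c_{ij}$. □

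**Remark:** In the pointwise family, the slice is also the Pareto set of the problem constrained to $D$. Indeed, if $x_j\ne t_j$ for some $j\ge d$, resetting $x_j$ to $t_j$ improves every objective. So the bound holds under either definition of the target.

### 4.2 Number of comparisons

Suppose that each question is a dominance test with three outcomes: better, worse, or neither. Lemma 1 with $K=3$ gives Theorem 2 of [9]. For sphere functions, our Theorem 2 shows that the number of tests is at least

$$
(N+1-d)\log_3\frac1{2\varepsilon}+\log_3(1-\delta)
\qquad\text{and}\qquad
Nd\log_3\frac1{40\varepsilon}+\log_3(1-\delta)
$$

for the pointwise and Hausdorff problems respectively.

### 4.3 Number of iterations and function evaluations

Let $n_{\varepsilon,\delta}$ be the first iteration from which, on every instance, each proposal is correct with probability at least $1-\delta$. Put $m=N+1-d$ for the pointwise problem and $m=Nd$ for the Hausdorff problem. If $\varepsilon\le1/1600$, then $40\varepsilon\le\sqrt\varepsilon$. For $K\ge2$, Theorem 2 therefore gives

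$$
n_{\varepsilon,\delta}\ \ge\ \frac{\log(1-\delta)}{\log K}+\frac12\cdot\frac{m}{\log K}\,\log\frac1\varepsilon. \tag{3}
$$

Substituting Eq. 1 yields the eight bounds of [9, Table 1]. Each iteration costs $\lambda$ evaluations.

| Problem | SB-$(\mu,\lambda)$ | SB-$(\mu+\lambda)$ | FR-$(\mu,\lambda)$ | FR-$(\mu+\lambda)$ |
|---|---|---|---|---|
| Pointwise | $\dfrac{N+1-d}{\log\binom{\lambda}{\mu}}$ | $\dfrac{N+1-d}{\log\binom{\lambda+\mu}{\mu}}$ | $\dfrac{N+1-d}{\log\frac{\lambda!}{(\lambda-\mu)!}}$ | $\dfrac{N+1-d}{\log\frac{(\lambda+\mu)!}{\lambda!}}$ |
| Hausdorff | $\dfrac{Nd}{\log\binom{\lambda}{\mu}}$ | $\dfrac{Nd}{\log\binom{\lambda+\mu}{\mu}}$ | $\dfrac{Nd}{\log\frac{\lambda!}{(\lambda-\mu)!}}$ | $\dfrac{Nd}{\log\frac{(\lambda+\mu)!}{\lambda!}}$ |

**Table 1: The coefficient $m/\log K$ in Eq. 3, for $d\le N$.**

Neither the factor $\frac12$ nor the threshold on $\varepsilon$ depends on $N$, $d$, $\mu$, $\lambda$ or $\delta$. As $\varepsilon\to0$, Theorem 2 improves the factor to $1-o(1)$. (In [9], the binomial coefficients are printed upside down, and $\log\varepsilon$ in the caption stands for $\log(1/\varepsilon)$.)

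## 5. UPPER BOUNDS

The lower bounds of [9] are accompanied by two upper bounds. The first follows from bisection.

**Proposition 3.** *For $\varepsilon<1$, the Hausdorff problem can be solved deterministically with $Nd\lceil\log_2(\sqrt N/\varepsilon)\rceil$ tests of the form "$f_i(x)\le f_i(y)$?", where $x,y\in D$.*

**Proof:** Suppose that $c_{ij}$ is known to lie in $[a,b]\subset[0,1]$. Since

$$f_i(ae_j)-f_i(be_j)=(b-a)(2c_{ij}-a-b),$$

one test halves this interval. Halve each of the $Nd$ intervals $\lceil\log_2(\sqrt N/\varepsilon)\rceil$ times. The midpoints give points $\hat c_i$ with $\|\hat c_i-c_i\|\le\varepsilon/2$. Corresponding convex combinations satisfy the same bound, so the convex hull of the $\hat c_i$ is correct. □

For $\varepsilon\le1/(2N)$, this is $O(Nd\log(1/\varepsilon))$ with an absolute constant, which is the rate of [9, Proposition 1]. By Theorem 2 with $K=2$, the optimal number of such tests is $(1+o(1))\,Nd\log_2(1/\varepsilon)$ as $\varepsilon\to0$, for fixed $N,d,\delta$.

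The second upper bound, [9, Proposition 2], says that Algorithm 4 of that paper solves the pointwise problem in time $O((N+1-d)\log(1/\varepsilon))$. This is false. The algorithm searches the span of $N+1-d$ vectors $e_j$ with $f(e_j)\ne f(0)$. Take $N=d=2$, $c_1=(0,\frac12)$ and $c_2=(2,\frac12)$. Then $f(e_2)=f(0)\ne f(e_1)$, so the search stays on the first axis, at distance at least $\frac12$ from the target.

Another algorithm achieves that rate, under the assumptions stated below. We use Hoffman's theorem [5]: for each consistent finite system of linear inequalities, there is a constant $H$ such that the distance from any point to the solution set is at most $H$ times the largest violation at that point.

**Proposition 4.** *Assume that $f$ can be evaluated anywhere in $\mathbb R^N$, and that two evaluated points can be compared on each objective. Then a deterministic comparison-based algorithm solves the pointwise problem, for every $\varepsilon<1$, within $2(N+1-d)\log_{4/3}(1/\varepsilon)+C_f$ evaluations. The constant $C_f$ depends on the instance but not on $\varepsilon$.*

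**Proof:** Let $\ell$ be an affine function. Comparing two distinct mirror images in the hyperplane $\{\ell=0\}$ reveals the signs of $\ell(c_1),\dots,\ell(c_d)$, with zero counted as positive. If $\ell$ is constant, these signs are already known.

*Start.* By doubling and bisection on each coordinate, enclose the centres in shrinking boxes. Stop as soon as some basis $\beta_1,\dots,\beta_{N+1}$ of the space of affine functions satisfies

$$
\sum_{i=1}^{N+1}\bigl|\beta_i(x)-\mathbf 1_{i=k}\bigr|\le\tfrac12
\quad\text{for all }k\le d\text{ and all }x\text{ in the }k\text{-th box}, \tag{4}
$$

and fix such a basis. The condition involves only the boxes, so checking it costs no evaluation. It eventually holds by continuity: take the barycentric coordinates of an affine basis extending $c_1,\dots,c_d$. The cost of this phase is independent of $\varepsilon$.

*Rounds.* Set $r=1$ and $\ell_j=\beta_j$ for $d<j\le N+1$. By Eq. 4, $|\ell_j(c_k)|\le r$ for all $k\le d$. In one round, for each $j$, obtain the signs $s_i\in\{-1,1\}$ of the values $\ell_j(c_i)$ and set

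$$\ell_j\leftarrow\ell_j-\frac r2\sum_{i\le d}s_i\beta_i.$$

By Eq. 4, the new value at $c_k$ is within $r/4$ of the old value minus $rs_k/2$. The latter lies in $[-r/2,r/2]$. So we may end the round with $r\leftarrow3r/4$ and keep $|\ell_j(c_k)|\le r$. A round costs at most $2(N+1-d)$ evaluations.

*Proposal.* Let $M=\max_D\sum_{i\le d}|\beta_i|$. Summing a geometric series shows that each $\ell_j$ converges to an affine function $\ell_j^*$, with $|\ell_j-\ell_j^*|\le2Mr$ on $D$. These $N+1-d$ limits vanish at the centres. They are linearly independent, because $\ell_j^*-\beta_j$ lies in the span of $\beta_1,\dots,\beta_d$. Their common zero set is therefore the affine hull of the centres, and the target is $\{x\in D:\ell_j^*(x)=0\text{ for all }j\}$.

After each round, propose a point $\hat x\in D$ minimizing $\max_j|\ell_j|$. The minimum is at most $2Mr$, since the target is nonempty. Hence $\max_j|\ell_j^*(\hat x)|\le4Mr$. By Hoffman's theorem, $\hat x$ is within $4HMr$ of the target. After $T$ rounds $r=(3/4)^T$, which gives the claim. □

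## 6. CONCLUSIONS AND DISCUSSION

The main lower bounds of [9] follow from one counting lemma and two grids of instances. One approximate Pareto point reveals $N+1-d$ grid coordinates. An approximate Pareto set reveals all $Nd$ of them, through Eq. 2.

For binary comparisons, the Hausdorff bound is sharp as $\varepsilon\to0$, including its leading constant. We prove less about the sharpness of the pointwise bound. A comparison in Proposition 4 has up to $2^d$ outcomes, so that proposition matches Theorem 2 only up to a factor of order $d$. We do not claim that the first row of Table 1 is attained with both $K$ and the constant factor independent of $d$.
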